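# The Memory Price of Delayed Bandit Feedback: Tight Mistake Bounds on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delaytron learns a linear multiclass classifier from delayed bandit feedback by holding each example until its feedback returns. We determine how far this storage can be reduced. We construct i.i.d., linearly separable problems with $K$ classes in dimension $d$ on which a learner with $S$ bits of memory and delay $D$ has minimax mistake bound
$$\Theta\Big(\min\Big\{T,\ Kd\log\Big(1+\frac{T}{Kd}\Big)+D+\frac{Kd^2D}{S}\Big\}\Big).$$
This holds for horizons $T$ up to exponential in $d$, whenever the memory can hold the weight matrix and one bit per pending round. Thus delay creates a polynomial memory–mistake trade-off in a problem that otherwise has none. The lower bound follows from a theorem for every delay sequence, with missing samples allowed. For two classes, it shows that no joint compression of the pending examples beats the better of two simple schemes: storing a few examples, or storing none and using the predictions as queries. The proof needs no label noise and no restriction on computation or on the form of the predictor.

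**Index Terms:** online learning, multiclass classification, bandit feedback, delayed feedback, memory, lower bounds.

## I. Introduction

In bandit multiclass classification, the learner is told only whether its prediction was correct [1]. Manwani and Agarwal [2] let this bit arrive after a delay $d_t$. For their algorithm Delaytron, with exploration rate $\gamma$, they state a hinge-loss regret bound of order $\|\mathbf W\|_F\sqrt{(K/\gamma)(T+\sum_t d_t)}$, apart from terms for missing samples. Shibukawa et al. [3] obtain surrogate regret $O(\sqrt{(K+D)T})$ for constant delay $D$. On adversarial data, a $\sqrt{DT}$ term is the usual price of delay [4]. On i.i.d. data, delay is typically only an additive cost [5], and the experiments in [2] show the delayed error curves joining the undelayed ones.

This improvement uses a resource that the bounds do not count. A click is useful only together with the example that produced it, so Delaytron must keep all pending examples. Its pseudocode actually forms the update from the current example $\mathbf x_t$, whereas its text uses the old example $\mathbf x_s$. The misprint raises a real question. Could a learner replace its queue of examples by a small sketch, or fold them into its weights, and still pay only additively for delay?

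Ryabchenko, Attias and Roy [6], [7] study learners that track at most $C$ pending rounds. Their model assumes that feedback for untracked rounds is lost, so it excludes sketching. Memory lower bounds in bits are known without delay, for instance for sparse classification [8]. For noiseless Gaussian regression, the bounds of [9], [10] concern high accuracy and give no polynomial gap at constant accuracy. For halfspaces under the uniform distribution, which we use, a Perceptron variant that keeps one weight vector already learns efficiently [11].

The closest information-theoretic work is on estimating and testing correlations when features and responses are held by different parties [12]–[14]. Our setting has a further difficulty. The learner compresses new examples after seeing many exact labels, so it can aim its memory using what it has already learned. We know of no earlier memory lower bound for delayed feedback on separable data. Our contributions are as follows.

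1. For every delay sequence we define an effective sample size $\Lambda_t$. Every $S$-bit learner has error at least $\frac12-O(\sqrt{\Lambda_t/(Kd)})$ in round $t$ (Theorem 1).
2. For constant delay we obtain the mistake bound in the abstract, with upper and lower bounds matching up to absolute constants (Corollary 1 and Theorem 2).
3. The term $\|\mathbf W\|_F\sqrt{\sum_t d_t}$ in [2] is unavoidable up to a factor $\sqrt{\log d}$ for learners with $O(d\log d)$ bits, even on i.i.d. separable data with two classes (Corollary 3).
4. For two classes and every known delay sequence, small constant error becomes achievable exactly when $\Lambda_t$ reaches order $d$ (Theorem 3).

## II. Setting and Proposed Construction

**Learners.** Fix delays $d_s\in\{1,2,\dots\}\cup\{\infty\}$. An *$S$-bit learner* enters round $t$ with a state $M_{t-1}\in\{0,1\}^S$, where $M_0$ is fixed. It receives the example $\mathbf x_t$ and all pairs $(s,f_s)$ with $s+d_s=t$, where $f_s=\mathbb I[\tilde y_s=y_s]$. It outputs a prediction $\tilde y_t$ and the next state $M_t$.

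The outputs may be any measurable functions of these inputs, of $t$, of the whole delay sequence, and of a random seed independent of the data. Only the state is charged as memory.

**The distributions.** Put $k=\lfloor K/2\rfloor\ge1$ and $n=d-2\ge3$, and assume $S\ge n$. Name $2k$ of the classes $(j,b)$, with $j\in[k]$ and $b=\pm1$. Let $c_j=(\cos\frac{2\pi j}{k},\sin\frac{2\pi j}{k})$. For unit vectors $\Theta=(\theta_1,\dots,\theta_k)$ in $\mathbb R^n$, define $P_\Theta$ as follows. Draw $J$ uniformly from $[k]$ and $g\sim N(0,I_n)$ independently, and set
$$\mathbf x=\tfrac1{\sqrt2}\big(c_J,\ g/\|g\|\big),\qquad y=(J,b),\qquad b=\operatorname{sign}\langle\theta_J,g\rangle .$$
Examples are i.i.d. from $P_\Theta$, and $\|\mathbf x\|=1$.

The matrix with rows $(k^2c_j,\ b\theta_j)$, and a zero row for any unused class, classifies correctly almost surely. Indeed, for $k\ge2$ we have $k^2(1-\cos\frac{2\pi}{k})\ge8$, so the first two coordinates select the pair $J$.

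Write $h=\sqrt n\,g/\|g\|$. For unit vectors $\theta,w$, rotation invariance gives
$$\Pr[\operatorname{sign}\langle\theta,h\rangle\ne\operatorname{sign}\langle w,h\rangle]=\frac{\angle(\theta,w)}{\pi}\le\frac{\|\theta-w\|}2,\tag{1}$$
$$\mathbb E[h\operatorname{sign}\langle\theta,h\rangle]=\beta\theta,\qquad \beta:=\mathbb E|\langle\theta,h\rangle|\in[\sqrt{2/\pi},1].\tag{2}$$
Since $n\ge3$, the density of $\langle\theta,h\rangle$ is at most $1$.

**Effective sample size.** Let $A_t=\{s:s+d_s\le t\}$ be the set of rounds whose feedback is available in round $t$. An example stored until its feedback returns occupies the states with indices in
$$I_s=\{s,\dots,s+d_s-1\}.$$
Let $N_t(C)$ be the largest size of a subset of $A_t$ whose intervals cover no integer more than $C$ times. This is the number of examples that $C$ storage slots can serve. Define
$$\Lambda_t=N_t(\lfloor S/n\rfloor)+\frac{|A_t|}{n}.$$

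Below, $\kappa,\kappa_0,\kappa_1,\dots$ denote positive absolute constants, and $\kappa$ may change between occurrences. Information is measured in nats.

## III. Analysis

We begin with two standard facts. The first replaces slots by a set of times at which we will inspect the memory.

**Lemma 1.** *For each integer $C\ge1$,*
$$N_t(C)=\min_{U\subseteq[t-1]}\Big(C|U|+\big|\{s\in A_t:I_s\cap U=\emptyset\}\big|\Big).$$

*Proof.* A feasible subset has at most $C$ intervals through each point of $U$. This proves "$\le$".

For the converse, consider maximizing $\sum_{s\in A_t}\xi_s$ subject to $0\le\xi_s\le1$ and $\sum_{s:u\in I_s}\xi_s\le C$ for all $u\in[t-1]$. The dual minimizes $C\sum_u\alpha_u+\sum_s\alpha'_s$ over nonnegative variables with $\alpha'_s+\sum_{u\in I_s}\alpha_u\ge1$. Interval matrices are totally unimodular, so both programs have integral optima, of common value $N_t(C)$ [15]. Take $U=\{u:\alpha_u\ge1\}$ at an integral dual optimum. ∎

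The second is the entropy form of the geometric Brascamp–Lieb inequality (see [16]). We recall its semigroup proof. Let $\Gamma$ be the standard Gaussian law on a Euclidean space. For a subspace $E$, let $P_E$ be the orthogonal projection and $\mu_E$ the image of a law $\mu$ under it.

**Lemma 2.** *Let $\mathrm{KL}(\mu\|\Gamma)<\infty$, and let $E$ be a random subspace with $\mathbb E P_E\preceq\lambda I$. Then*
$$\mathbb E\,\mathrm{KL}(\mu_E\|\Gamma_E)\le\lambda\,\mathrm{KL}(\mu\|\Gamma).$$

*Proof.* Take independent $\xi\sim\mu$ and $\zeta\sim\Gamma$, and put $\xi_r=e^{-r}\xi+\sqrt{1-e^{-2r}}\,\zeta$. Let $\psi_r$ be the gradient of the log-density of $\xi_r$ relative to $\Gamma$, evaluated at $\xi_r$. De Bruijn's identity states that $\mathrm{KL}(\mu\|\Gamma)=\int_0^\infty\mathbb E\|\psi_r\|^2dr$.

For fixed $E$, the corresponding gradient for $P_E\xi_r$ is $\mathbb E[P_E\psi_r\mid P_E\xi_r]$. The same identity and Jensen's inequality give $\mathrm{KL}(\mu_E\|\Gamma_E)\le\int_0^\infty\mathbb E\|P_E\psi_r\|^2dr$. Now average over $E$. ∎

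**Theorem 1.** *Let $\theta_1,\dots,\theta_k$ be independent and uniform on the sphere. For every delay sequence, every $S$-bit learner and every $t$,*
$$\Pr[\tilde y_t\ne y_t]\ \ge\ \frac12-\kappa_1\sqrt{\frac{\Lambda_t}{kn}} .$$

The idea is that $S$ bits written before the labels arrive are worth only $O(S/n)$ bits about $\Theta$. Lemma 2 gives this as long as the posterior of $\Theta$ favours no direction. Learning creates favoured directions, so we reveal $\Theta$ along each one as it appears. Each such step is paid for by the relative entropy that it removes. This is modelled on density restoration in communication complexity [17] and is related to the measure decompositions of [18].

*Proof.* Condition on the seed and on $J_1,\dots,J_{t-1}$, and let the learner see $g_s$ itself. Set $a_s=\pm1$ if $\tilde y_s=(J_s,\pm1)$, and $a_s=0$ otherwise. Then $f_s=\mathbb I[a_s=b_s]$.

**Step 1: an observer and a potential.** We reveal information in stages to an observer with unlimited memory, whose current history is denoted by $H$. For each $j$, the observer holds a subspace $V_j\subseteq\mathbb R^n$, initially $\{0\}$, and knows $p_j=P_{V_j}\theta_j$.

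Call $j$ *live* while $\dim V_j<n/2$. For live $j$, write
$$\theta_j=p_j+\sqrt{1-\|p_j\|^2}\;\phi_j,$$
where $\phi_j$ is a unit vector in $V_j^\perp$. When $j$ ceases to be live, we reveal $\theta_j$ and freeze $V_j$ and $p_j$.

Let $\nu$ be the law of $\phi=(\phi_j)_{j\text{ live}}$ given $H$. Let $\sigma$ be the product of the uniform laws on the corresponding spheres. Define
$$\Phi=\mathrm{KL}(\nu\|\sigma)+\sum_{j=1}^k\Big(\dim V_j+\frac n{16}\|p_j\|^2\Big).$$
Initially $\Phi=0$. The bounds below keep $\mathbb E\Phi$ finite, so $\nu\ll\sigma$ and the vectors $\phi_j$ are well defined almost surely. Revealing a variable $Z$ without changing the subspaces increases $\mathbb E\Phi$ by exactly $I(\phi;Z\mid H)$.

**Step 2: removing favoured directions.** Suppose that for some live $j$ and some unit vector $v\in V_j^\perp$,
$$\tau:=\mathbb E_\nu\langle v,\phi_j\rangle^2>22/n .$$
Choose such a pair measurably. Reveal $r=\langle v,\phi_j\rangle$ and add $v$ to $V_j$. We claim that $\Phi$ does not increase in conditional expectation.

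Put $n_j=\dim V_j^\perp>n/2$. Under $\sigma$, multiplying $r$ by an independent $\chi_{n_j}$ variable gives a standard normal variable. Jensen's inequality therefore yields $\mathbb E_\sigma e^{n_jr^2/4}\le\sqrt2$. By the variational formula for relative entropy, the two laws of $r$ satisfy
$$\mathrm{KL}(\nu_r\|\sigma_r)\ \ge\ \frac{n\tau}{8}-\frac{\ln2}{2}\ \ge\ 1+\frac{n\tau}{16}.\tag{3}$$

Under $\sigma$, the new residual direction is uniform on its sphere and independent of $r$ and of the other directions. By the chain rule, the first term of $\Phi$ falls in expectation by $\mathrm{KL}(\nu_r\|\sigma_r)$. Meanwhile $\dim V_j$ rises by one, and $\|p_j\|^2$ rises by at most $r^2$. The claim follows from (3). If $j$ now ceases to be live, revealing and removing $\phi_j$ cannot increase the expected relative entropy, again by the chain rule.

This operation can be performed at most $kn$ times. Repeating it, we reach without increasing $\mathbb E\Phi$ a history at which
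$$\mathbb E_\nu[\phi_j\phi_j^{\top}]\preceq\frac{22}{n}I\quad\text{for every live }j.\tag{4}$$

**Step 3: processing one block.** Let $C=\lfloor S/n\rfloor$, and let $U=\{u_1<\dots<u_\ell\}$ attain the minimum in Lemma 1. Put $u_0=0$. Call $s\in A_t$ *long* if $I_s$ meets $U$, and *short* otherwise.

We process the blocks $(u_{i-1},u_i]$ in order. Before block $i$, we maintain two properties:

- The observer knows $M_{u_{i-1}}$, and knows $(a_s,b_s)$ for every long $s\le u_{i-1}$.
- The vectors $g_s$ with $s>u_{i-1}$ are independent of $(\Theta,H)$.

Let $L$ be the set of long rounds in the block. We make four revelations.

*(a)* Reveal $g_s$, and then $b_s$, for each short round in the block. The vectors carry no information about $\Theta$. Each label increases $\mathbb E\Phi$ by at most $\ln2$.

*(b)* Apply Step 2 until (4) holds. For the rest of this block, condition on the resulting history $H$.

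*(c)* Reveal the message $\Pi=(M_{u_i},(a_s)_{s\in L})$. For each $s\in L$, also reveal $P_{V_{J_s}}g_s$ if $J_s$ is live, and all of $g_s$ otherwise. Call these additional vectors $G'$. Let
$$G=\big(P_{V_{J_s}^\perp}g_s\big)_{s\in L,\ J_s\text{ live}}$$
be the remaining components. Given $H$, the vector $G$ is standard Gaussian and independent of $G'$.

Any feedback delivered during the block belongs to a long round of an earlier block or to a short round of this block. In the first case the observer knows the feedback. In the second case it knows the label. Hence the learner's run through the block, and in particular $\Pi$, is a function of $H$ and of the block's vectors $g_s$ not revealed in (a).

It follows that **$(G,G',\Pi)$ is independent of $\Theta$ given $H$**. So (c) leaves $\nu$ unchanged. Let $\mu$ be the law of $G$ given $(H,G',\Pi)$. Since $\Pi$ takes at most $2^S3^{|L|}$ values,
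$$\mathbb E\,\mathrm{KL}(\mu\|\Gamma)=I(G;\Pi\mid G',H)\le S\ln2+|L|\ln3.\tag{5}$$

*(d)* Reveal $Z=(\langle\phi_{J_s},g_s\rangle)_{s\in L,\ J_s\text{ live}}$. The observer can now compute $b_s$ for every $s\in L$, so both properties hold for the next block.

To bound the cost of (d), fix $(H,G',\Pi)$. Then $G\sim\mu$ and $\phi\sim\nu$ are independent. The entries of $Z$ are the coordinates of $G$ along the orthonormal vectors $e_s\otimes\phi_{J_s}$. Let $E_\phi$ be their span. The matrix $\mathbb E_\nu P_{E_\phi}$ is block diagonal with blocks $\mathbb E_\nu[\phi_{J_s}\phi_{J_s}^\top]$, so it is at most $(22/n)I$ by (4).

Mutual information is at most the mean divergence of the conditional law from any fixed reference law. Taking a standard Gaussian reference and applying Lemma 2 gives
$$I(\phi;Z)\le\mathbb E_\nu\,\mathrm{KL}(\mu_{E_\phi}\|\Gamma_{E_\phi})\le\frac{22}{n}\,\mathrm{KL}(\mu\|\Gamma).$$
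By (5), revelation (d) increases $\mathbb E\Phi$ by at most $\frac{22}{n}(S\ln2+|L|\ln3)$.

The final block $(u_\ell,t-1]$ has no long rounds, and there we perform only (a). Summing over blocks, and using $S/n\le2C$ and Lemma 1, we obtain
$$\mathbb E\Phi\le(\ln2)\,\#\{\text{short rounds}\}+\frac{22}{n}\big(\ell S\ln2+|A_t|\ln3\big)\le31\Lambda_t.\tag{6}$$

**Step 4: from the potential to the error.** Fix the final history $H$. The value $a_t$ is a function of $H$, $J_t$, $g_t$ and the unrevealed vectors of the final block. Those variables are independent of $\Theta$ given $H$. For unit $\theta$, define
$$F_j(\theta)=\mathbb E\big[a_t\operatorname{sign}\langle\theta,g_t\rangle\mid H,\ J_t=j\big].$$
Since $\mathbb I[a_t=b_t]\le(1+a_tb_t)/2$,
$$\Pr[\tilde y_t=y_t\mid H]\le\frac12+\frac1{2k}\sum_j\mathbb E[F_j(\theta_j)\mid H].\tag{7}$$
Each $F_j$ is odd and bounded by $1$, and it is $1$-Lipschitz by (1).

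Suppose $j$ is live. Then $\|\theta_j-\phi_j\|\le\sqrt2\|p_j\|$, and $F_j(\phi_j)$ has mean zero under $\sigma$. Concentration on the sphere [19, Thm. 5.1.4] gives $\mathbb E_\sigma e^{zF_j(\phi_j)}\le e^{\kappa z^2/n}$ for all real $z$. Let $R_j$ be the relative entropy between the $j$-th marginals of $\nu$ and $\sigma$. The variational formula, optimized over $z$, gives
$$\mathbb E[F_j(\theta_j)\mid H]\le\sqrt2\|p_j\|+2\sqrt{\kappa R_j/n}.$$
If $j$ is not live, the left side is at most $1\le\sqrt{2\dim V_j/n}$.

Because $\sigma$ is a product measure, $\sum_{j\text{ live}}R_j\le\mathrm{KL}(\nu\|\sigma)$. By Cauchy–Schwarz, the last term of (7) is at most $\kappa\sqrt{\Phi/(kn)}$. Take expectations and apply Jensen's inequality and (6). ∎

The observer knows the label of every round in $A_t$. Theorem 1 therefore remains true if the true label is delivered together with the feedback bit.

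### A. Case 1: Constant Delay

**Corollary 1.** *Let $d_t=D$ for all $t$. For every $S$-bit learner there is a $\Theta$ on which the expected number of mistakes in $T$ rounds is*
$$\Omega\Big(\min\Big\{T,\ kn\log\Big(1+\frac T{kn}\Big)+D+\frac{kn^2D}{S+D}\Big\}\Big).$$

*Proof.* It suffices to prove the bound for uniformly random $\Theta$. Every interval $I_s$ contains a multiple of $D$, so Lemma 1 gives
$$\Lambda_t\le\frac{t(S+D)}{nD}.\tag{8}$$
Also, $\Lambda_t=0$ for $t\le D$. By Theorem 1, the error is at least $1/4$ whenever $t\le\max\{D,\ \kappa kn^2D/(S+D)\}$. This accounts for the last two terms.

The logarithmic term is the classical one (compare [20]), and we include a proof. Give the learner all earlier labelled examples. Suppose $J_t=j$, and let $m$ be $n$ plus the number of earlier rounds with $J_s=j$. The hyperplanes $g_s^\perp$ of those rounds cut the sphere into at most $2(em/(n-1))^{n-1}$ cells [21]. The posterior of $\theta_j$ is uniform on its cell. Let $\theta'$ be a second, conditionally independent draw from this posterior.

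A cap of angular radius $\alpha\le\pi/2$ has measure at most $\alpha^{n-1}/2$. Summing over cells gives
$$\Pr[\angle(\theta_j,\theta')\le\alpha]\le\Big(\frac{em\alpha}{n-1}\Big)^{n-1}\le\frac12\qquad\text{for }\alpha=\frac{n-1}{2em}.$$
The prediction has the same expected error against $\theta_j$ and $\theta'$. By (1), these two errors sum to at least $\alpha/(2\pi)$. Since $\mathbb Em=n+(t-1)/k$, Jensen's inequality shows that the error in round $t$ is $\Omega(kn/(kn+t-1))$. Sum over $t$. ∎

### B. Case 2: Uniformly Random Delays

The experiments in [2] draw each delay uniformly from a range.

**Corollary 2.** *Let the delays be i.i.d. uniform on $\{1,\dots,D\}$ and independent of the data. Every $S$-bit learner makes $\Omega(\min\{T,\ kn\sqrt{nD/S},\ kn^2\})$ expected mistakes on some $P_\Theta$.*

*Proof.* Let $C=\lfloor S/n\rfloor$, and take $U$ in Lemma 1 to consist of the multiples of $\lceil\sqrt{CD}\rceil$. An interval can avoid $U$ only if $d_s<\sqrt{CD}$. Hence $\mathbb E\Lambda_t\le2t\sqrt{C/D}+t/n$. Apply Theorem 1 conditionally on the delays, and then use Jensen's inequality. The error is at least $1/4$ for $t=1$ and for all $t\le\kappa\min\{kn\sqrt{D/C},\ kn^2\}$. ∎

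### C. Case 3: Hinge-Loss Regret

The loss in [2] is $l_H(\mathbf W,(\mathbf x,y))=\max\{0,\ 1-(\mathbf W\mathbf x)_y+\max_{r\ne y}(\mathbf W\mathbf x)_r\}$.

**Corollary 3.** *Let $K=2$, $d_t=D\le S$ and $T=\lfloor\kappa_2n^2D/S\rfloor\ge1$. Suppose an $S$-bit learner also outputs a matrix $\mathbf W^t$, of any norm, in each round. There are a $\Theta$ and a matrix $\mathbf W$ with $\|\mathbf W\|_F=10\sqrt n$ such that*
$$\mathbb E\sum_{t=1}^T\big[l_H(\mathbf W^t,(\mathbf x_t,y_t))-l_H(\mathbf W,(\mathbf x_t,y_t))\big]\ge\frac{3T}{20}=\Omega\Bigg(\|\mathbf W\|_F\sqrt{\frac nS\sum_{t=1}^Td_t}\Bigg).$$

*Proof.* Apply Theorem 1 to the learner that behaves identically before round $t$ and then predicts $\arg\max_r(\mathbf W^t\mathbf x_t)_r$. For small enough $\kappa_2$, (8) shows that its error is at least $1/4$ for each $t\le T$. The hinge loss of $\mathbf W^t$ dominates this error.

Let $\mathbf W$ have rows $\pm(0,0,\sqrt{50n}\,\theta_1)$. Its loss is $(1-10|\langle\theta_1,h\rangle|)_+$, whose mean is at most $1/10$ by the density bound. Averaging over $\Theta$ gives the inequality. The last expression follows from $T\ge\kappa_2n^2D/(2S)$. ∎

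## IV. Matching Algorithms

Throughout this section, assume $kn\le T\le2^n$ and $S\ge\kappa_0kn\log T$, with $\kappa_0$ large enough. The learner can read $J$ and $h$ from $\mathbf x$.

Let $q(h)\in\mathbb Z^n$ be obtained by rounding each coordinate of $h$ to an adjacent integer without bias, as in gradient quantization [22]. Then $\mathbb E[q(h)\mid h]=h$ and $\|q(h)\|\le2\sqrt n$. In particular $\|q(h)\|_1\le2n$, so a signed unary code stores $q(h)$ in $4n$ bits.

Algorithm 1 uses $C=\Theta(S/n)$ slots. Following margin-based active learning [11], [23], it prefers examples near the current decision boundary. The demand for slots then falls as the classifier improves.

> **Algorithm 1: Selective storage**
>
> **Input:** delay bound $D$, number of slots $C$.
>
> **Initialize:** $w_j=e_1$ for all $j\in[k]$.
>
> In every round, predict $(J_t,a_t)$ with $a_t=\operatorname{sign}\langle w_{J_t},h_t\rangle$.
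>
> For phases $i=0,1,2,\dots$:
>
> 1. Set $\varepsilon=2^{-i}$, $m=1024kn/\varepsilon$ and $Q=0\in\mathbb Z^{k\times n}$.
> 2. *Scan* rounds until all slots are full or $m$ rounds have been scanned in this phase. In a scanned round $s$, set $\omega_s=1+\lfloor|\langle w_{J_s},h_s\rangle|/\varepsilon\rfloor$. With probability $1/\omega_s$, store $(s,J_s,a_s,\omega_s,q(h_s))$.
> 3. Wait $D$ rounds and empty the slots. Return to step 2 if fewer than $m$ rounds have been scanned.
> 4. For each $j$, round $w_j+\frac{k}{\beta m}Q_j$ to the grid $\frac{\varepsilon}{2\sqrt n}\mathbb Z^n$. Store the result, and let the new $w_j$ be its normalization ($e_1$ if it is zero).
>
> Whenever a stored round $s$ receives $f_s=0$, add $-2a_s\omega_sq(h_s)$ to row $J_s$ of $Q$.

**Theorem 2.** *Algorithm 1 is an $S$-bit learner. For every $\Theta$ and every delay sequence bounded by $D$, its expected number of mistakes is*
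$$O\Big(kn\log\Big(1+\frac T{kn}\Big)+D+\frac{kn^2D}{S}\Big).$$

*Proof.* **Memory.** At most $1+\log_2(T/(kn))$ phases begin by round $T$, and each has $1/\varepsilon\le T$. All stored integers are therefore $T^{O(1)}$. The two matrices and the counters take $O(kn\log T)$ bits. A slot takes $4n+O(\log T)=O(n)$ bits. Hence $C=\Theta(S/n)$ slots fit.

**Accuracy.** For the analysis, let every phase run to completion. Let $W$ have rows $w_j$, and put $\Delta_i=\frac1k\|\Theta-W\|_F^2$ at the start of phase $i$. We prove by induction that $\mathbb E\Delta_i\le4\varepsilon^2$, where $\varepsilon=2^{-i}$. The case $i=0$ is immediate.

Whether a round is scanned is decided before its example is seen. Also, $b-a$ equals $-2a$ on a mistake and $0$ otherwise. Thus, given $W$, the matrix $\frac{k}{\beta m}Q$ is the average of $m$ independent copies of
$$X=\frac k\beta\,\mathbb I[\text{stored}]\,\omega\,(b-a)\,e_J\,q(h)^\top .$$
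By (2), $\mathbb E[X\mid W]=\Theta-W$. Equations (1) and (2) also give
$$\Pr[b\ne a\mid W]\le\frac{\sqrt{\Delta_i}}2,$$
$$\mathbb E\big[|\langle w_J,h\rangle|\,\mathbb I[b\ne a]\mid W\big]=\frac12\mathbb E[\langle w_J,h\rangle(a-b)\mid W]=\frac{\beta\Delta_i}4.$$
Using $\omega\le1+|\langle w_J,h\rangle|/\varepsilon$ and $\frac12\le\beta^2\le1$, we get
$$\mathbb E\|X\|_F^2\le32k^2n\,\mathbb E\Big[\frac{\sqrt{\Delta_i}}2+\frac{\Delta_i}{4\varepsilon}\Big]\le64k^2n\varepsilon .$$

Before rounding, the mean squared error per row is therefore at most $64kn\varepsilon/m=\varepsilon^2/16$. Rounding moves a row by at most $\varepsilon/4$. Normalization at most doubles its distance from a unit vector. Hence
$$\mathbb E\Delta_{i+1}\le4\Big(\frac{2\varepsilon^2}{16}+\frac{2\varepsilon^2}{16}\Big)=\varepsilon^2,$$
which completes the induction.

**Mistakes.** We have $1/\omega\le\sqrt{\varepsilon/|\langle w_J,h\rangle|}$. By the density bound, a scanned round is stored with probability at most $5\sqrt\varepsilon$. Whatever $W$ is, the expected length of the phase is therefore at most $m+D(1+5m\sqrt\varepsilon/C)$.

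Given $W$, each round of the phase is a mistake with probability at most $\sqrt{\Delta_i}/2$, and this quantity has mean at most $\varepsilon$. By Wald's identity, the phase contributes at most
$$1024kn+\varepsilon D+5120\sqrt\varepsilon\,\frac{knD}{C}$$
expected mistakes. Sum over the phases. The last two terms form geometric series. ∎

For $D\le S$, Corollary 1 and Theorem 2 together give the minimax rate in the abstract. For example, take $K=2$, $D=d$ and $T=d^3$. With $d^2$ bits, the optimal number of mistakes is $\Theta(d\log d)$. Without delay, $O(d\log d)$ bits achieve the same bound. With both the delay and the smaller memory, the optimum is $\Theta(d^2/\log d)$.

We finally show that both terms of $\Lambda_t$ can be attained for every delay sequence.

**Theorem 3.** *Fix a known delay sequence and $t\le T$. There is an $S$-bit learner whose error in round $t$ is $O\big(\sqrt{kn/N_t(\lfloor S/n\rfloor)}\big)$ for every $\Theta$. If $K=2$, there is one whose error is $O(\sqrt{n/\Lambda_t})$.*

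*Proof.* By (1) and the normalization bound above, predicting with a vector $v$ in place of $\theta_j$ has error at most $\|v-\theta_j\|$. We may assume that $A_t$ is nonempty.

*Storing a few examples.* A family of intervals with overlap at most $C$ splits into $C$ families of disjoint intervals. Split an optimal family for $N_t(\lfloor S/n\rfloor)$ in this way, and keep the largest $\Theta(S/n)$ parts that fit in memory. They contain $N=\Omega(N_t(\lfloor S/n\rfloor))$ rounds.

In each of these rounds, predict $(J_s,+1)$ and store $(J_s,q(h_s))$. The feedback gives $b_s=2f_s-1$. Accumulate the integer matrices $b_se_{J_s}q(h_s)^\top$. After scaling by $k/\beta$, each has mean $\Theta$ and second moment at most $8k^2n$. Predicting with their average gives error at most $\sqrt{8kn/N}$.

*Storing none.* Let $K=2$. Choose $n$ disjoint groups of $\lfloor|A_t|/n\rfloor$ rounds from $A_t$. In group $i$, predict the sign of the $i$-th coordinate of $h_s$. By (1), $2f_s-1$ has mean $\frac2\pi\arcsin\theta_{1,i}$.

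Keep one counter per group, let $\bar f_i$ be the group average of $2f_s-1$, and set $v_i=\sin(\pi\bar f_i/2)$. Then
$$\mathbb E\|v-\theta_1\|^2\le\frac{\pi^2n}{4\lfloor|A_t|/n\rfloor}.$$
The error is thus $O(n/\sqrt{|A_t|})$, a bound that holds trivially when $|A_t|<n$. The better of the two learners gives the second claim. ∎

## V. Conclusion and Future Work

On i.i.d. separable data, the cost of delay depends on how much of the pending data the learner can remember. For our family and $D\le S$, it is $\Theta(D+Kd^2D/S)$ mistakes on top of the undelayed rate. The queue kept by Delaytron therefore cannot in general be replaced by a sketch of the size of its weight matrix. With memory of that size, the $\sqrt{\sum_t d_t}$ term in the regret survives up to a logarithm, even without an adversary or label noise.

Three questions remain open. First, our upper bounds concern the constructed family, in which each example identifies a pair of candidate classes. Other separable distributions may force an additional factor of $K$ through exploration. Second, for $D>S$ and two classes we determine the time needed to reach constant error, but not the total number of mistakes. Third, Corollary 2 allows the learner to know the delays in advance, and we do not know the optimal mistake bound when random delays are hidden.
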